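# Sparse Graphical Models with Pervasive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a $p$-dimensional vector can follow an approximate factor model and a sparse Gaussian graphical model at the same time. Applying the factor-adjusted model selection of Fan, Ke and Wang to graphical models presumes that it can, while it is often asserted that common factors make the precision matrix dense. We show that the answer is governed by a sharp threshold. With pervasive factors and bounded idiosyncratic row sums, the graph can have degree at most $(\log p)^\alpha$ if and only if $\alpha>2$. For $\ell_q$ sparsity with $q<1$, the critical exponent is $2-q$. Above the threshold, every such factor model is within a factor $1+\varepsilon$, in the positive semidefinite order, of one with the same loadings and a sparse graph. Bounded degree is possible exactly when the row sums may grow like $\log p$, and we characterize the bounded-degree graphs that can carry a factor. The lower bounds follow from an entropy inequality for the precision matrix. The constructions filter a Gaussian free field on an expander.

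## 1 Introduction

Factor models and graphical models are two standard ways to describe the dependence among many variables with few parameters. An approximate factor model writes the covariance matrix as $\Sigma=BB^T+\Sigma_u$, with a few pervasive factors and weakly dependent idiosyncratic components (Chamberlain and Rothschild, 1983; Bai, 2003; Fan, Liao and Mincheva, 2013). A graphical model takes $\Omega=\Sigma^{-1}$ to be sparse (Meinshausen and Bühlmann, 2006; Cai, Liu and Luo, 2011). The two are usually combined by imposing sparsity only after conditioning on the factors (Chandrasekaran, Parrilo and Willsky, 2012). The reason given, for example by Koike (2020, Section 3) and Lee and Seregina (2024, Section 1), is that $\Omega$ "cannot be sparse" when common factors are present.

The FarmSelect procedure of Fan, Ke and Wang (2020) places the sparsity elsewhere. Its covariates have pervasive factors, but its regression is sparse in the *original* covariates. The authors list Gaussian graphical models among its applications. If each variable is regressed on the others in turn, all these regressions are sparse precisely when $\Omega$ itself is sparse. This raises a question that, to our knowledge, has not been studied: how sparse can the precision matrix of an approximate factor model be?

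A toy example shows what is at stake. The equally correlated design $\Sigma=\mathbf 1\mathbf 1^T+I$ has a complete graph. Now let $W$ be the random walk matrix of a $D$-regular expander on $p$ vertices, with $\|W-\mathbf 1\mathbf 1^T/p\|_2\le 2/\sqrt D$. For $\theta=p/(p+1)$,

$$
(I-\theta W)^{-1}=\mathbf 1\mathbf 1^T+\Sigma_u,\qquad \Sigma_u=[I-\theta(W-\mathbf 1\mathbf 1^T/p)]^{-1}. \tag{1.1}
$$

This model has the same factor, its idiosyncratic eigenvalues are $1+O(D^{-1/2})$, and its graph has degree $D$. However, the absolute row sums of $\Sigma_u$ turn out to be of order $\log p$. Bai (2003), Fan, Liao and Mincheva (2013) and Fan, Ke and Wang (2020) all require them to be bounded, so the example does not settle the question.

We determine exactly what it costs to remove this logarithm. With pervasive factors and idiosyncratic eigenvalues bounded away from zero and infinity, there are three regimes.

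| Further conditions | Attainable degree | Not attainable |
|---|---|---|
| none | $O(1)$ | |
| $\lVert\Sigma_u\rVert_1=O(1)$ | $(\log p)^\alpha$ for every $\alpha>2$ | $(\log p)^{2+o(1)}$ |
| $\lVert\Sigma_u\rVert_1+\lVert\Omega\rVert_1=O(1)$ | $p^\alpha$ for every $\alpha>0$ | $p^{o(1)}$ |

The upper bounds hold for the maximum degree and the lower bounds for the average degree. The second row is the main result. It is not confined to special examples, since sparse models are dense in the whole class. The third row limits the existing theory of FarmSelect: its restricted strong convexity constant can stay bounded away from zero in all nodewise regressions only if the graph has polynomial degree.

Several lines of earlier work are related. For a one-factor model with diagonal $\Sigma_u$ and nonzero loadings, the graph is complete (see Waldorp and Marsman, 2022). Hubs can create strong cross-sectional dependence (Chudik and Pesaran, 2013; Barigozzi, Brownlees and Lugosi, 2018), but our graphs have no hubs. Approximating a complete graph by an expander, as in (1.1), is the prototype of spectral sparsification (Batson, Spielman and Srivastava, 2012). Echave-Sustaeta Rodríguez, Abiad and Röttger (2026a, 2026b) apply sparsification to totally positive and Laplacian-constrained graphical models. That approach covers one factor with diagonal $\Sigma_u$. It does not cover general loadings or general $\Sigma_u$, and it does not control idiosyncratic row sums. Our construction exploits the fact that a well-conditioned matrix with bounded row sums need not have an inverse with bounded row sums, a phenomenon known from Tessera (2011).

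Section 2 sets up the problem. Section 3 describes the construction, and Section 4 states the results. All proofs are in the appendix.

We write $\|A\|_r$ for the induced $r$-norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_{\max}$ for the largest absolute entry. The norm $\|A\|_{\rm S}=\max(\|A\|_1,\|A\|_\infty)$ dominates $\|A\|_2$ and is submultiplicative for both ordinary and Kronecker products. The Hadamard product is $\circ$, the positive semidefinite order is $\preceq$, and $J_N=\mathbf 1_N\mathbf 1_N^T/N$. Constants $c,C>0$, and the meaning of "large $p$", depend only on the constants in the assumptions and on the parameters fixed in each statement.

## 2 Problem Setup

### 2.1 Gaussian graphical model

Let $x\sim N(0,\Sigma)$ in $\mathbb R^p$ and $\Omega=\Sigma^{-1}$. The graph of the model joins $j\ne l$ when $\Omega_{jl}\neq0$. The regression of $x_j$ on the other variables has coefficients $-\Omega_{jl}/\Omega_{jj}$, so its support is the neighborhood $\mathcal N_j$ of $j$. For $q\ge0$, with the convention $0^0=0$, define

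$$
s_q(\Omega)=\max_j\sum_{l}|\Omega_{jl}|^q,\qquad \bar s_q(\Omega)=\frac1p\sum_{j,l}|\Omega_{jl}|^q .
$$

Thus $s_0-1$ is the maximum degree and $\bar s_0-1$ is the average degree. Bounds on $s_q$ with $0<q<1$ give the usual classes of approximately sparse matrices.

### 2.2 Approximate factor model

Suppose that $x=Bf+u$, where $B\in\mathbb R^{p\times K}$, $\operatorname{cov}(f)=I_K$ and $u$ is uncorrelated with $f$. Then $\Sigma=BB^T+\Sigma_u$. The number of factors $K\ge1$ is fixed.

**Assumption 2.1** (Pervasive factors). $\|B\|_{\max}\le M$ and $\lambda_{\min}(B^TB)\ge c_0p$.

**Assumption 2.2** (Bounded eigenvalues). $I\preceq\Sigma_u\preceq\kappa I$.

**Assumption 2.3** (Bounded row sums). $\|\Sigma_u\|_1\le L$.

The lower bound $1$ in Assumption 2.2 only fixes the unit of measurement. Up to this scaling and a rotation of $f$, these are the conditions on $(B,\Sigma_u)$ in Assumptions 2.1, 3.1 and 3.3 of Fan, Ke and Wang (2020), whose arXiv numbering we use.

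Let $P$ be the orthogonal projection onto the column space of $B$, and put

$$
\mu(B)=\frac pK\max_jP_{jj}\ \ge 1.
$$

Assumption 2.1 gives $\mu(B)\le M^2/c_0$. Assumption 2.2 gives $\Omega\preceq I$, so every row of $\Omega$ has Euclidean norm at most one.

## 3 Sparse graphs for factor models

### 3.1 Methodology

Given $(B,\Sigma_u)$, we keep $B$ and perturb $\Sigma_u$ until the precision matrix is sparse. This takes three steps.

*Step 1: Local whitening.* We make the idiosyncratic components nearly uncorrelated by a sparse change of variables whose inverse has bounded row sums.

**Lemma 3.1.** Let $\Sigma_u\succeq I$, $\|\Sigma_u\|_1\le L$ and $\varepsilon\in(0,1)$. There is a symmetric invertible $A$ such that $\|A\Sigma_uA-I\|_2\le\varepsilon$, and $s_0(A)$, $\|A\|_1$ and $\|A^{-1}\|_1$ are bounded in terms of $L$ and $\varepsilon$ only.

*Step 2: Aggregation.* We change coordinates within blocks of bounded size, so that each factor has equal loadings on its own set of coordinates.

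**Lemma 3.2.** Let $BB^T$ have nonzero eigenvalues $\lambda_1,\dots,\lambda_K$, and let $\varepsilon\in(0,1)$. Let $m$ and $N'$ be integers with $m\ge3\mu(B)K^3/\varepsilon$ and $mN'\le p\le(m+1)N'$. There is a $p\times p$ matrix $T$ with

$$
BB^T=T\operatorname{diag}(\lambda_1J_{N'},\dots,\lambda_KJ_{N'},0)\,T^T,\qquad \|TT^T-I\|_2\le\varepsilon,
$$

such that $T$ and $T^{-1}$ have at most $m+1$ nonzero entries in each row and column.

*Step 3: Replacement.* We replace each of the $K$ resulting equally correlated models by the sparse model constructed next, and undo the first two steps.

### 3.2 Example: equal loadings

Fix integers $k\ge2$ and $\ell\ge1$, put $a=(3/2)^k$, and let $D\ge4a^2$ be even. For all $N\ge N_0(D)$ there is a symmetric doubly stochastic $N\times N$ matrix $W$ with at most $D$ nonzero entries per row and

$$
\|W-J_N\|_2\le\rho:=2/\sqrt D\le 1/a,
$$

by result (R1) in Appendix A. We place $\ell$ variables at each of the $N$ vertices.

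Let $h_0,\dots,h_{\ell-1}$ be the orthonormal Hartley basis of $\mathbb R^\ell$,

$$
h_t(s)=\ell^{-1/2}[\cos(2\pi st/\ell)+\sin(2\pi st/\ell)],\qquad s\in\mathbb Z/\ell\mathbb Z .
$$

In particular $h_0=\mathbf 1_\ell/\sqrt\ell$. Define a nilpotent shift and a unit vector by

$$
Z=\sum_{t=0}^{\ell-2}h_{t+1}h_t^T,\qquad v=\eta\sum_{t=0}^{\ell-1}a^th_t,\qquad \eta=\Big(\sum_{t=0}^{\ell-1}a^{2t}\Big)^{-1/2}\le a^{1-\ell}.
$$

With $R=I-aZ\otimes W$, $E=I_\ell\otimes(I+W/2)^{-k}$ and $\theta\in(0,1)$, consider the covariance matrix

$$
\Sigma^\circ=E\,R\,(I-\theta\,vv^T\otimes W)^{-1}R^TE. \tag{3.1}
$$

**Lemma 3.3.** For every $\lambda>0$ there is $\theta\in(0,1)$ such that $\Sigma^\circ=\lambda J_{\ell N}+\Psi$, where

$$
\|\Psi-I\|_2\le C_0\Big(\frac1a+\frac a{\sqrt D}\Big),\qquad \|\Psi\|_1\le C_0a^6(1+a^{-2\ell}\log N),
$$

and $s_0\big((\Sigma^\circ)^{-1}\big)\le\ell D^{2k+2\ell}$. Here $C_0\ge1$ is an absolute constant.

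The middle matrix in (3.1) contains the field $\phi$ of the toy example. Its long-range correlations produce the row sums of order $\log N$, but the covariance of $(I-W)\phi$ has bounded row sums. The filter $R$ turns $\phi$ into a combination of $(I-W)\phi$ and $\eta W\phi$. This damps the long-range part by $\eta^2$. It damps the factor as well, but moving $\theta$ towards one restores the factor.

Since $Z$ is nilpotent, the blocks of $R^{-1}$ are polynomials in $W$, so the precision matrix stays sparse. The gain $a$ can be of order $\sqrt D$. Damping by $a^{-2\ell}$ therefore costs a degree of about $D^{2\ell}\approx a^{4\ell}$, which explains the exponent $2$. The matrix $E$ and the choice of basis keep $\Psi$ close to the identity and the loadings equal.

## 4 Theoretical results

### 4.1 General results

Our lower bounds on sparsity all come from one inequality. Define

$$
\mathcal H(\Omega)=\frac1p\sum_{j\ne l}|\Omega_{jl}|\log\frac{2}{\Omega_{jl}^2},
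$$

where zero entries contribute nothing.

**Theorem 4.1** (Entropy inequality). Let $B$ have rank $K$ and write $\mu=\mu(B)$. Suppose that $\Sigma_u\succeq I$ and $\|\Sigma_u\|_1\le L$. If $\lambda_{\min}(B^TB)\ge16L^2$ and $p^{1/4}\ge12\mu L\sqrt K$, then

$$
\mathcal H(\Omega)\ \ge\ \frac{\log p}{4\mu L}.
$$

**Remark 4.1.** The bound has the right order at both extremes. The equally correlated design has $L=1$ and $\mathcal H\sim2\log p$. The toy example, after rescaling, has $L=O(\log p)$ and $\mathcal H=O(1)$. Pervasiveness is not needed: well-spread factors of sufficiently large constant strength already force the inequality.

### 4.2 Sparsity under the approximate factor model

**Theorem 4.2** (Lower bounds). Let Assumptions 2.1 and 2.2 hold, fix $q\in[0,1)$, and let $p$ be large.

(i) For every $d\geq 3$, if $\bar s_0(\Omega)\le d$, then
$$\|\Sigma_u\|_1\ge \frac{c\log p}{\sqrt d\,\log d}.$$

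(ii) If Assumption 2.3 also holds, then
$$
\bar s_q(\Omega)\ge(\log p)^{2-q+(1-q)\delta_0},\qquad \delta_0=\frac1{1+\kappa\log(1+L/\kappa)}.
$$

(iii) If Assumption 2.3 holds and $\bar s_1(\Omega)\le L'$ for a constant $L'\ge1$, then $\bar s_q(\Omega)\ge p^c$.

The next theorem matches part (i) up to an arbitrarily small power of $d$, and it does so near every model in the class.

**Theorem 4.3** (Sparse approximation). Let Assumptions 2.1–2.3 hold, and fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. For all $p\ge C$ and $d\ge C$ there is $\widetilde\Sigma_u$ such that $\widetilde\Omega=(BB^T+\widetilde\Sigma_u)^{-1}$ satisfies $s_0(\widetilde\Omega)\le d$, and

$$
\Sigma_u\preceq\widetilde\Sigma_u\preceq(1+\varepsilon)\Sigma_u,\qquad
\|\widetilde\Sigma_u\|_1\le C\Big(1+\frac{\log p}{d^{1/2-\delta}}\Big).
$$

In particular, the loadings are unchanged, and the variance of every linear combination of $x$ changes by a factor of at most $1+\varepsilon$. Constant $d$ gives bounded degree with row sums $O(\log p)$, which is optimal by Theorem 4.2(i). Taking $d=(\log p)^\alpha$ with $\alpha>2$ keeps the new model inside the class, with larger constants.

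**Corollary 4.1** (Sharp threshold).

(i) Fix $K\ge1$, $q\in[0,1)$ and a sequence $t_p\ge1$. There is a sequence of models that satisfies Assumptions 2.1–2.3 for some constants, and has $s_q(\Omega)\le t_p$ for all large $p$, if and only if
$$
\liminf_{p\to\infty}\frac{\log t_p}{\log\log p}>2-q .
$$
The same holds with $\bar s_q$ in place of $s_q$.

(ii) Fix $\kappa=2$ and a sequence of loading matrices satisfying Assumption 2.1. Let $\alpha(L)$ be the infimum of those $\alpha$ for which $s_0(\Omega)\le(\log p)^\alpha$ is attainable for all large $p$ under Assumptions 2.2 and 2.3. Then $\alpha(L)-2\asymp1/\log L$ as $L\to\infty$.

**Remark 4.2.** The restriction $q<1$ is necessary, because the equally correlated design has $s_1(\Omega)\le2$. Theorem 4.2(iii) is also of the right form. In (1.1), take $D=16$ and replace $W$ by $W^g$, where $g=\lceil\varepsilon\log p\rceil$. Then $\|\Omega\|_1\le2$, the degree is $p^{O(\varepsilon)}$, and $\|\Sigma_u\|_1=O(1/\varepsilon)$ by Lemma A.1.

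**Remark 4.3.** The matrix $\widetilde\Sigma_u$ cannot also be made sparse. A nonzero column of $I-\Sigma_u\Omega=BB^T\Omega$ lies in the column space of $B$, so it has at least $p/(\mu(B) K)$ nonzero entries. Hence every model satisfies $s_0(\Sigma_u)s_0(\Omega)\ge p/(\mu(B) K)-1$. Note also that Theorem 4.3 is asymptotic, with large constants, and that it concerns covariance matrices rather than total variation distance.

### 4.3 FarmSelect for graphical models

Assumption 4.5 of Fan, Ke and Wang (2020) bounds the $\infty$-norm of the inverse Hessian on the active set by $1/(4\kappa_\infty)$. Their $\ell_\infty$ error bound and their minimum signal condition are proportional to $1/\kappa_\infty$. In the regression of $x_j$ on the other variables, the population version of this Hessian is block diagonal, and one block is $(\Sigma_u)_{\mathcal N_j\mathcal N_j}$.

**Corollary 4.2.** Under Assumptions 2.1–2.3, for large $p$,

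$$
\max_{j:\,\mathcal N_j\neq\emptyset}\big\|[(\Sigma_u)_{\mathcal N_j\mathcal N_j}]^{-1}\big\|_\infty\ \ge\ \frac{c\log p}{\log\bar s_0(\Omega)}.
$$

So the population value of $\kappa_\infty$ can be bounded away from zero at all nodes only if the average degree is at least $p^c$. For graphs of polylogarithmic degree, the error bound loses a factor of order at least $\log p/\log\log p$ at some node. A theory that covers graphs of bounded degree must let $\|\Sigma_u\|_1$ grow at least like $\log p$.

### 4.4 Graphs that can carry a factor

We now drop Assumption 2.3 and ask which graphs can occur. The *vertex integrity* $\iota(G)$ is the minimum, over vertex sets $X$, of $|X|$ plus the size of the largest component of $G-X$.

**Theorem 4.4.**

(i) Under Assumptions 2.1 and 2.2, the graph $G$ of the model satisfies
$$\iota(G)\ge \frac{c_0\,p}{(2K+3)(2+2M^2)\kappa}.$$

(ii) Conversely, fix $D$ and $\beta\in(0,1)$, and let $p$ be large. Every graph on $p$ vertices with maximum degree at most $D$ and $\iota(G)\ge\beta p$ is the graph of a one-factor model that satisfies Assumptions 2.1 and 2.2, with constants depending only on $D$ and $\beta$.

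Forests, planar graphs, lattices of fixed dimension and band graphs of width $o(p)$ all have $\iota(G)=o(p)$. They are therefore incompatible with Assumptions 2.1 and 2.2, so for these graphs the common belief is correct. Theorem 4.4 is close in spirit to a result of Khukhro, Li, Vigolo and Zhang (2021), who characterize the graph sequences whose averaging projection is a norm limit of local operators.

## Appendix A. Some preliminary results

We use the Riesz–Thorin theorem and the following four published results.

**(R1)** (Friedman, 2008). For even $D\ge4$, any $\epsilon>0$ and all large $N$, there is a $D$-regular multigraph on $N$ vertices whose adjacency eigenvalues, apart from the largest, are at most $2\sqrt{D-1}+\epsilon$ in absolute value.

**(R2)** (Steinitz lemma; Grinberg and Sevast'yanov, 1980). In an $r$-dimensional normed space, finitely many vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $r$.

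**(R3)** (Kyng, Luh and Song, 2020, Theorem 1.4). Let $\xi_i$ be independent real random variables with finite support, and let $z_i$ be vectors. Some outcome of the $\xi_i$ satisfies
$$
\Big\|\sum_i(\xi_i-\mathbb E\xi_i)z_iz_i^T\Big\|_2\le4\Big\|\sum_i\operatorname{var}(\xi_i)(z_iz_i^T)^2\Big\|_2^{1/2}.
$$

**(R4)** (Cheeger inequality; Mohar, 1989). Consider a graph with at least four vertices and maximum degree at most $D$. If every set $U'$ of at most half the vertices has at least $h|U'|$ outgoing edges, then the second smallest eigenvalue of the Laplacian is at least $h^2/(2D)$.

**Lemma A.1.** Let $W$ be a symmetric doubly stochastic $N\times N$ matrix with $\|W-J_N\|_2\le2^{-g}$ for some $g\ge1$. For $\theta\in(0,1)$, put $H=\sum_{t\ge1}\theta^t(W^t-J_N)$. Then
$$\|H\|_1\le2+g^{-1}\log_2N,\qquad \|(I-W)H\|_1\le2.$$

*Proof.* Since $W^t-J_N=(W-J_N)^t$, we have $\|W^t-J_N\|_1\le\min(2,\sqrt N2^{-gt})$. The terms with $2gt\le\log_2N$ contribute at most $g^{-1}\log_2N$, and the others at most $2$. The second bound follows from $\|W\|_1=1$ and
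$$
(I-W)H=\theta W-(1-\theta)\sum_{t\ge2}\theta^{t-1}W^t .\qquad\square
$$

**Lemma A.2.** Let $0\le q<1\le r$, $s\ge3$ and $L'\ge1$. If $\bar s_q(\Omega)\le s$ and $\bar s_r(\Omega)\le L'$, then
$$
\mathcal H(\Omega)\le\frac{3L'}{1-q}\,s^{(r-1)/(r-q)}\log s .
$$

*Proof.* Put $\gamma=(1-q)/\log s$, so that $0<\gamma<1-q$. The inequality $\log y\le y^\gamma/(e\gamma)$ gives $\log(2/x^2)\le3x^{-\gamma}/(e\gamma)$ for $x>0$. Hence $\mathcal H\le3\bar s_{1-\gamma}/(e\gamma)$. Write $1-\gamma=tq+(1-t)r$, where $t=(r-1+\gamma)/(r-q)\in(0,1)$. By Hölder's inequality,
$$
\bar s_{1-\gamma}\le s^t(L')^{1-t}\le eL's^{(r-1)/(r-q)},
$$
because $s^{\gamma/(r-q)}\le s^{\gamma/(1-q)}=e$. $\square$

The next lemma is a quantitative instance of Šneĭberg's (1974) principle that invertibility persists in nearby interpolation spaces.

**Lemma A.3.** Let Assumptions 2.2 and 2.3 hold and let $p\ge K^2$. Put $\vartheta=\delta_0/2$ and $r=2/(1+\vartheta)$. Then $\bar s_r(\Omega)\le16$.

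*Proof.* The matrix $F=I-\Sigma_u/\kappa$ satisfies $\|F\|_1\le1+L/\kappa$ and $\|F\|_2\le e^{-1/\kappa}$. Since $1/r=\vartheta+(1-\vartheta)/2$, the Riesz–Thorin theorem gives
$$
\|F\|_r\le\exp\{\vartheta\log(1+L/\kappa)-(1-\vartheta)/\kappa\}=e^{-1/(2\kappa)}.
$$
As $\Sigma_u^{-1}=\kappa^{-1}\sum_{t\ge0}F^t$, we get $\|\Sigma_u^{-1}\|_r\le[\kappa(1-e^{-1/(2\kappa)})]^{-1}\le3$. So the entrywise $r$-norm of $\Sigma_u^{-1}$ is at most $3p^{1/r}$.

The difference $\Sigma_u^{-1}-\Omega$ has rank at most $K$ and lies between $0$ and $I$. Its Frobenius norm is thus at most $\sqrt K$, and its entrywise $r$-norm is at most $p^{2/r-1}\sqrt K$. This is at most $p^{1/r}$, because $1-1/r\ge1/4$. Therefore $\bar s_r(\Omega)\le4^r\le16$. $\square$

### Proof of Lemma 3.1

Write $\Sigma_u=(\sigma_{jl})$. Let $\zeta\in(0,1/4)$ be a small number depending on $\varepsilon$, and put $\tau=\zeta^2/(64L)$.

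We first sparsify $\Sigma_u$. For each pair $j<l$ with $0<|\sigma_{jl}|<\tau$, let $z_{jl}=e_j+\operatorname{sign}(\sigma_{jl})e_l$. Let the $\xi_{jl}\in\{0,\tau\}$ be independent with means $|\sigma_{jl}|$. We have
$$
\operatorname{var}(\xi_{jl})\le\tau|\sigma_{jl}|,\qquad (z_{jl}z_{jl}^T)^2=2z_{jl}z_{jl}^T,\qquad \Big\|\sum|\sigma_{jl}|z_{jl}z_{jl}^T\Big\|_2\le2L.
$$
By (R3), some outcome makes $\Delta=\sum(\xi_{jl}-|\sigma_{jl}|)z_{jl}z_{jl}^T$ satisfy $\|\Delta\|_2\le8\sqrt{\tau L}=\zeta$.

Put $S=\Sigma_u+\Delta$. Every nonzero off-diagonal entry of $S$ is at least $\tau$ in absolute value. The absolute off-diagonal sum of row $j$ has changed by exactly $\Delta_{jj}$, and $|\Delta_{jj}|\le\zeta$. Hence $\|S\|_1\le L+1$ and $s_0(S)\le1+(L+1)/\tau$. The spectrum of $S$ lies in $[1/2,L+1]$, and
$$(1-2\zeta)S\preceq\Sigma_u\preceq(1+2\zeta)S.$$

Next choose a polynomial $g$ with $|g(x)+\tfrac12\log x|\le\zeta$ on $[1/2,L+1]$. Then $\|g(S)\|_1\le C_1$, where $C_1$ depends only on $L$ and $\zeta$. Fix an integer $n\ge\max(2C_1,C_1^2/\zeta)$ and set
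$$
A=(I+g(S)/n)^n .
$$
Since $\|g(S)/n\|_1\le1/2$, both $\|A\|_1$ and $\|A^{-1}\|_1$ are at most $2^n$. Since $A$ is a polynomial of bounded degree in $S$, the number $s_0(A)$ is bounded. Finally, $|n\log(1+y/n)-y|\le y^2/n\le\zeta$ for $|y|\le C_1$. The eigenvalues of $ASA$ therefore lie in $[e^{-4\zeta},e^{4\zeta}]$, and $\|A\Sigma_uA-I\|_2\le\varepsilon$ once $\zeta$ is small. $\square$

### Proof of Lemma 3.2

Write $\mu=\mu(B)$ and $BB^T=V\operatorname{diag}(\lambda_1,\dots,\lambda_K)V^T$ with $V^TV=I_K$. Let $V_j^T$ be row $j$ of $V$, so that $\|V_j\|_2^2=P_{jj}$. The matrices $pV_jV_j^T-I_K$ sum to zero and have spectral norm at most $\mu K$. By (R2) they can be ordered so that every sum of consecutive terms has norm at most $2\mu K^3$.

Cut this ordering into $N'$ runs $\mathcal I_1,\dots,\mathcal I_{N'}$ of length $m$ or $m+1$. Let $G_i$ consist of the rows of $\sqrt{N'}\,V$ indexed by $\mathcal I_i$. Both $|\mathcal I_i|$ and $p/N'$ lie in $[m,m+1]$, so
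$$
\|G_i^TG_i-I_K\|_2\le\Big|\frac{N'|\mathcal I_i|}p-1\Big|+\frac{N'}p\,2\mu K^3\le\frac{3\mu K^3}m\le\varepsilon .
$$
Complete $G_i$ to a square matrix $T_i$ by appending an orthonormal basis of the orthogonal complement of its columns. Then $\|T_iT_i^T-I\|_2=\|T_i^TT_i-I\|_2\le\varepsilon$.

Let $T$ be block diagonal, with block $T_i$ on $\mathcal I_i$. Reorder its columns so that the $N'$ first columns of the $G_i$ come first, then their second columns, and so on, with the appended columns last. For $t\le K$, the matrix $T$ maps the vector equal to $\mathbf 1_{N'}/\sqrt{N'}$ on the $t$th group, and zero elsewhere, to column $t$ of $V$. This gives the required identity. The sparsity claims follow from the block structure. $\square$

### Proof of Lemma 3.3

Write $J=J_N$ and $\Pi=h_0h_0^T\otimes J=J_{\ell N}$, and let $H$ be as in Lemma A.1. From the definitions,
$$
Z^\ell=0,\qquad ZZ^T=I-h_0h_0^T,\qquad (I-aZ)v=\eta h_0 .
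$$

*Decomposition.* Expanding the inverse gives
$$
(I-\theta vv^T\otimes W)^{-1}=I+vv^T\otimes\Big(\frac\theta{1-\theta}J+H\Big).
$$
Set
$$
Y=R(v\otimes I_N)=v\otimes(I-W)+\eta\,h_0\otimes W .
$$
Then $YJY^T=\eta^2\Pi$ and $E\Pi=\Pi/a$. Choose $\theta$ so that $\eta^2\theta/[a^2(1-\theta)]=\lambda+1$. It follows that $\Sigma^\circ=\lambda\Pi+\Psi$, with
$$
\Psi=\Pi+E(RR^T+YHY^T)E .
$$

*Spectral norm.* Take an orthonormal eigenbasis of $W$ that contains $\mathbf 1_N/\sqrt N$. For each eigenvector $\xi$, the space $\mathbb R^\ell\otimes\xi$ is invariant under $\Psi$. For $\xi=\mathbf 1_N/\sqrt N$, the matrix $\Psi$ acts as
$$
h_0h_0^T+(a^{-1}I-Z)(a^{-1}I-Z)^T=I+a^{-2}I-a^{-1}(Z+Z^T),
$$
which is within $3/a$ of $I$. Any other $\xi$ has an eigenvalue $w$ with $|w|\le\rho$, and there $\Psi$ acts as
$$
(1+w/2)^{-2k}\,(I-awZ)\Big(I+\frac{\theta w}{1-\theta w}vv^T\Big)(I-awZ)^T .
$$
Since $k\le a$, $a\rho\le1$ and $\rho\le1/2$, each of the four factors is within an absolute multiple of $a\rho$ of the identity. So is their product. This proves the first bound.

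*Row sums.* By the addition formulas, the map $U$ defined by
$$
(Ux)(s)=\cos(2\pi s/\ell)\,x(s)+\sin(2\pi s/\ell)\,x(-s)
$$
sends $h_t$ to $h_{t+1}$, with indices modulo $\ell$. Thus $Z=U-h_0h_{\ell-1}^T$. We have $\|U\|_{\rm S}\le\sqrt2$ and $\|h_t\|_\infty\le\sqrt{2/\ell}$. Hence $\|Z\|_{\rm S}\le3$ and $\|R\|_{\rm S}\le4a$.

Since $a\ge2$, we also have $\|v\|_\infty\le3/\sqrt\ell$. So $vv^T$, $vh_0^T$ and $h_0h_0^T$ all have S-norm at most $9$. Now
$$
YHY^T=vv^T\otimes(I-W)^2H+\eta(vh_0^T+h_0v^T)\otimes W(I-W)H+\eta^2h_0h_0^T\otimes W^2H .
$$
Lemma A.1 gives $\|YHY^T\|_{\rm S}\le C(1+\eta^2\log N)$ with an absolute $C$. The Neumann series gives $\|E\|_{\rm S}\le2^k\le a^2$. Together with $\eta^2\le a^{2-2\ell}$, these estimates prove the second bound.

*Sparsity.* We have $R^{-1}=\sum_{t<\ell}a^tZ^t\otimes W^t$ and
$$
(\Sigma^\circ)^{-1}=E^{-1}R^{-T}(I-\theta vv^T\otimes W)R^{-1}E^{-1}.
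$$
Each $N\times N$ block of this matrix is a polynomial in $W$ of degree at most $2k+2\ell-1$. Such a polynomial has at most $D^{2k+2\ell}$ nonzero entries per row, and each row meets $\ell$ blocks. $\square$

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

We test the identity $\Sigma\Omega=I$ against a localized version of $P$. Lipschitz cutoffs of this kind are a standard device in the spectral theory of graphs. Here the metric is built from $\Omega$ itself.

Give the edge $jl$ the length $w_{jl}=\log(2/\Omega_{jl}^2)>0$, and let $\operatorname{dist}$ be the shortest-path distance. The rows of $\Omega$ have Euclidean norm at most one, so $\sum_{l\in\mathcal N_j}e^{-w_{jl}}\le1/2$ for every $j$. Summing over all walks from a vertex $i$ gives
$$
\sum_le^{-\operatorname{dist}(i,l)}\le\sum_{t\ge0}2^{-t}=2 .
$$
With $r_0=\frac12\log p$, every ball of radius $r_0$ therefore has at most $2\sqrt p$ vertices. Define
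$$
\Phi_{li}=\big(1-\operatorname{dist}(l,i)/r_0\big)_+,\qquad Q=P\circ\Phi .
$$
Then $\operatorname{tr}Q=K$. Since $\|P\|_{\max}\le\mu K/p$, we also have $\|Q\|_F\le\sqrt2\,\mu Kp^{-1/4}$. Expanding $K=\operatorname{tr}(\Sigma\Omega Q)$ gives
$$
K=\operatorname{tr}(BB^T\Omega Q)+\operatorname{tr}[(\Sigma_u\circ\Phi)\,\Omega P]
+\sum_{i,j,l}(\Sigma_u)_{ij}\Omega_{jl}P_{li}(\Phi_{li}-\Phi_{ji}). \tag{B.1}
$$

The matrix $BB^T\Omega=I-\Sigma_u\Omega$ has rank $K$ and spectral norm at most $1+L\le 2L$. Hence
$$
\|BB^T\Omega\|_F\le2L\sqrt K . \tag{B.2}
$$
The first term of (B.1) is thus at most $2\sqrt2\,\mu LK^{3/2}p^{-1/4}\le K/4$.

For the second term, $\Omega^{1/2}BB^T\Omega^{1/2}\preceq I$ and $\Omega\preceq I$ give $\|\Omega B\|_2\le1$. Therefore
$$\|\Omega P\|_2\le\lambda_{\min}(B^TB)^{-1/2}\le\frac1{4L}.$$
Also $\|\Sigma_u\circ\Phi\|_2\le\|\Sigma_u\circ\Phi\|_{\rm S}\le L$. The product has rank at most $K$, so the second term is at most $K/4$.

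In the third term, only adjacent pairs $j,l$ contribute, and for these $|\Phi_{li}-\Phi_{ji}|\le w_{jl}/r_0$. Summing first over $i$ bounds the term by
$$
L\cdot\frac{\mu K}{p\,r_0}\sum_{j\ne l}|\Omega_{jl}|w_{jl}=\frac{\mu KL\,\mathcal H(\Omega)}{r_0}.
$$
Hence $K/2\le\mu KL\,\mathcal H(\Omega)/r_0$, which is the claim. $\square$

### B.2 Proof of Theorem 4.2

(i) If $\|\Sigma_u\|_1\ge\log p$, there is nothing to prove. Otherwise Theorem 4.1 applies for large $p$, with $L=\|\Sigma_u\|_1$. Since $\bar s_2(\Omega)\le1$, Lemma A.2 with $q=0$ and $r=2$ gives $\mathcal H(\Omega)\le3\sqrt d\log d$. Comparing the two bounds proves the claim.

(ii) Let $s=\max(\bar s_q(\Omega),3)$, and take $r$ and $\vartheta$ from Lemma A.3. Theorem 4.1 and Lemma A.2 give $s^{1/\alpha}\log s\ge c\log p$, where
$$
\alpha=\frac{r-q}{r-1}=1+(1-q)\frac{1+\vartheta}{1-\vartheta}\ >\ 2-q+(1-q)\delta_0=:\alpha_0 .
$$
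If $s<(\log p)^{\alpha_0}$, then $s^{1/\alpha}\log s\le\alpha_0(\log p)^{\alpha_0/\alpha}\log\log p$. This is a contradiction for large $p$. So $s\ge(\log p)^{\alpha_0}>3$, and in particular $s=\bar s_q(\Omega)$.

(iii) With the same $s$, Theorem 4.1 and Lemma A.2 with $r=1$ give
$$\log s\ge\frac{(1-q)\log p}{12\mu(B)LL'}.$$
Again $s=\bar s_q(\Omega)$ for large $p$. $\square$

### B.3 Proof of Theorem 4.3

Put $\varepsilon'=\varepsilon/20$ and $\Sigma_u'=(1+\varepsilon/2)\Sigma_u$. Lemma 3.1 gives $A$ with $\|A\Sigma_u'A-I\|_2\le\varepsilon'$. Because $\|A\|_1$ and $\|A^{-1}\|_1$ are bounded, $B'=AB$ satisfies Assumption 2.1 with other constants. Hence $m=\lceil3\mu(B')K^3/\varepsilon'\rceil$ is bounded.

Let $k\ge2$ be any integer for which $a=(3/2)^k\ge2C_0/\varepsilon'$. Let $D$ be the least even integer with $D\ge(2C_0a/\varepsilon')^2$. Then $4a^2\le D\le Ca^2$, and the first bound in Lemma 3.3 is at most $\varepsilon'$.

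For an integer $1\le\ell\le\log p$, put $N=\lfloor p/(m\ell)\rfloor$ and $N'=\ell N$. When $p$ is large in terms of $k$, we have $N\ge\max(m,N_0(D))$, and so $mN'\le p\le(m+1)N'$. Apply Lemma 3.2 to $B'$ with accuracy $\varepsilon'$ to obtain $T$ and $\lambda_1,\dots,\lambda_K$. Apply Lemma 3.3 to each $\lambda_t$ to obtain $\Psi_t$. Define
$$
\Psi'=T\operatorname{diag}(\Psi_1,\dots,\Psi_K,I)\,T^T,\qquad \widetilde\Sigma_u=A^{-1}\Psi'A^{-1}.
$$

We have $\|\Psi'-I\|_2\le3\varepsilon'$, so $\|\Psi'-A\Sigma_u'A\|_2\le4\varepsilon'$. Since $A\Sigma_u'A\succeq(1-\varepsilon')I$, this gives
$$
\Sigma_u\preceq(1-\varepsilon/4)\Sigma_u'\preceq\widetilde\Sigma_u\preceq(1+\varepsilon/4)\Sigma_u'\preceq(1+\varepsilon)\Sigma_u .
$$
Moreover,
$$
\widetilde\Omega=A\,T^{-T}\operatorname{diag}\big((\lambda_1J_{N'}+\Psi_1)^{-1},\dots,(\lambda_KJ_{N'}+\Psi_K)^{-1},I\big)\,T^{-1}A .
$$
The largest number of nonzero entries in a row is submultiplicative, and $\|T\|_{\rm S}\le\sqrt{2(m+1)}$. Using $\ell\le 2^{2\ell}$, we obtain
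$$
\|\widetilde\Sigma_u\|_1\le Ca^6(1+a^{-2\ell}\log p),\qquad s_0(\widetilde\Omega)\le C_k(2D)^{2\ell}. \tag{B.3}
$$
Here $C$ does not depend on $k$ or $\ell$, and $C_k\ge1$ does not depend on $\ell$.

Since $D\le Ca^2$, we can fix $k$ so large that $a\ge(2D)^{1/2-\delta}$. If $d>p$, take $\widetilde\Sigma_u=\Sigma_u$. If $C_k(2D)^2\le d\le p$, let $\ell$ be the largest integer with $C_k(2D)^{2\ell}\le d$. Then $1\le\ell\le\log p$ and
$$
a^{2\ell}\ge(2D)^{2\ell(1/2-\delta)}\ge\Big(\frac d{C_k(2D)^2}\Big)^{1/2-\delta}.
$$
Substituting in (B.3) completes the proof. $\square$

### B.4 Proofs of Corollaries 4.1 and 4.2

*Corollary 4.1(i).* Necessity follows from Theorem 4.2(ii), as $\bar s_q\le s_q$. For sufficiency, choose $\alpha>2$ such that $\alpha(1-q/2)$ is smaller than the limit inferior. Start from $\Sigma_u=I$ and any loadings satisfying Assumption 2.1, such as the indicators of $K$ groups of nearly equal size. Apply Theorem 4.3 with $d=(\log p)^\alpha$ and $\delta=1/2-1/\alpha$. The new model satisfies Assumptions 2.1–2.3. Each row of $\widetilde\Omega$ has at most $d$ nonzero entries and Euclidean norm at most one. By Hölder's inequality, $s_q(\widetilde\Omega)\le d^{1-q/2}\le t_p$ for large $p$.

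*Corollary 4.1(ii).* Theorem 4.2(ii) gives $\alpha(L)\ge2+1/[1+2\log(1+L/2)]$. For the upper bound, use (B.3) with $\Sigma_u=I$, $\varepsilon=1/2$ and $\ell=\lceil\log\log p/(2\log a)\rceil$. This gives
$$
\|\widetilde\Sigma_u\|_1\le2Ca^6,\qquad s_0(\widetilde\Omega)\le C_k(2D)^2(\log p)^{\log(2D)/\log a}.
$$
Take the largest $k$ with $2Ca^6\le L$, which is admissible for large $L$. Then $\log a\asymp\log L$. Since $D\le Ca^2$, we have $\log(2D)/\log a\le2+O(1/\log L)$. $\square$

*Corollary 4.2.* Let $\Theta$ be the maximum in the statement, and note that $\Theta\ge1/\kappa$. Rows $\mathcal N_j$ of column $j$ in $\Sigma\Omega=I$ read
$$
(\Sigma_u)_{\mathcal N_j\mathcal N_j}\Omega_{\mathcal N_jj}=-(\Sigma_u)_{\mathcal N_jj}\,\Omega_{jj}-(BB^T\Omega)_{\mathcal N_jj}.
$$
Solve for $\Omega_{\mathcal N_jj}$, take $\ell_1$ norms and average over $j$. The absolute entries of $BB^T\Omega$ sum to at most $p\|BB^T\Omega\|_F$, so (B.2) yields
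$$
\bar s_1(\Omega)\le1+\Theta(L+2L\sqrt K)\le C\Theta .
$$
By Theorem 4.2(ii), $\bar s_0(\Omega)\ge3$. Theorem 4.1 and Lemma A.2, with $q=0$ and $r=1$, now give $\Theta\log\bar s_0(\Omega)\ge c\log p$. $\square$

### B.5 Proof of Theorem 4.4

(i) Let $b$ be the first column of $B$. Then $\|b\|_2^2\ge c_0p$, $\|b\|_\infty\le M$ and $b^T\Omega b\le1$. For a vertex set $U$, let $b^U$ equal $b$ on $U$ and zero elsewhere, and call $\|b^U\|_2^2$ the mass of $U$. Put $t=\iota(G)\ge1$ and $\omega=c_0p/(2K+3)$. If $M^2t>\omega$, the claim holds. So assume that $M^2t\le\omega$.

Let $X$ attain $\iota(G)$. Then $X$ and each component of $G-X$ have mass at most $\omega$, while the components have total mass at least $(2K+2)\omega$. Grouping the components greedily partitions the vertices of $G-X$ into sets $U_0,\dots,U_K$, each of mass at least $\omega$, with no edges between them. The vectors $b^{U_i}$ are orthogonal both in the Euclidean sense and with respect to $\Omega$. Furthermore,
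$$
\sum_{i=0}^K(b^{U_i})^T\Omega\,b^{U_i}=(b-b^X)^T\Omega(b-b^X)\le2+2M^2t .
$$
On their span, which has dimension $K+1$, the Rayleigh quotient of $\Omega$ is thus at most $(2+2M^2)t/\omega$. But $\Sigma$ has at most $K$ eigenvalues above $\kappa$. Hence $(2+2M^2)t/\omega\ge1/\kappa$, as claimed.

(ii) We first find a large expanding subgraph by a standard splitting argument (see Krivelevich, 2019). Put $h=\beta/[2\log_2(4/\beta)]$, and start with the whole vertex set as a single part. Suppose a part $U$ with $|U|\ge\beta p/2$ has a subset $U'$ with $|U'|\le|U|/2$ and fewer than $h|U'|$ edges to $U\setminus U'$. Then split $U$ along this cut, and charge the cut edges equally to the vertices of $U'$. Repeat for as long as possible.

Each time a vertex is charged, its part shrinks by at least half. It is therefore charged at most $\log_2(4/\beta)$ times, and at most $\beta p/2$ edges are cut in total. If all final parts had fewer than $\beta p/2$ vertices, deleting one end of each cut edge would give $\iota(G)<\beta p$. So some final part $U$ has $|U|\ge\beta p/2$ and cannot be split. By (R4), the Laplacian $\mathcal L_U$ of the subgraph induced on $U$ has one zero eigenvalue, and its other eigenvalues lie in $[h^2/(2D),2D]$.

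Let $\Omega_0$ be block diagonal, equal to $\mathcal L_U+p^{-1}I$ on $U$ and to $I$ elsewhere. Put $b=\sqrt{(p-1)/|U|}\,\mathbf 1_U$. Then $\|b\|_2^2=p-1$ and $\|b\|_\infty\le\sqrt{2/\beta}$. The spectrum of $\Omega_0^{-1}-bb^T$ lies in $[1/(2D+1),2D/h^2]$. Thus $\Omega_1=\Omega_0/(4D+2)$ is the precision matrix of a one-factor model with $2I\preceq\Sigma_u\preceq CI$.

Finally, add to $\Omega_1$ a positive multiple of the Laplacian of $G$, so small that the inverse changes by at most one in spectral norm. Absorb this change into $\Sigma_u$. Assumptions 2.1 and 2.2 still hold. The off-diagonal entries of the new precision matrix are negative on the edges of $G$ and zero elsewhere. $\square$
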